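# When is two-stage differences in differences an average of clean comparisons?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-stage, or imputation, differences in differences never uses a treated observation as a control. I ask whether it is therefore an average of clean two-by-two comparisons. It need not be: the estimate can be negative when every clean comparison in the data is positive. Consider balanced panels with staggered adoption, at least two adoption dates, and no covariates. Let $\pi>0$ be the share of units that are never treated, and $\tau>0$ the share of time before the first adoption. I show that the two-stage estimator of the overall effect on the treated is an average of clean comparisons in every design with these shares if and only if $(1+\sqrt\pi)(1+\sqrt\tau)\ge 2$. When this holds, I construct the weights. For arbitrary shares and $G$ adoption dates, the estimate can leave the range of the clean comparisons by at most $\lfloor G/2\rfloor$ times the width of that range, and this constant is sharp. Two-way fixed effects regression never leaves it by more than one width.

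## 1 Introduction

Much of the appeal of differences in differences comes from its simplest case, in which a group that becomes treated is compared with one that stays untreated. Call this a *clean comparison*. Goodman-Bacon (2021) showed that, under staggered adoption, two-way fixed effects regression mixes clean comparisons with others whose controls are already treated. This explains the negative weights studied by de Chaisemartin and D'Haultfœuille (2020).

There are two main remedies. One averages clean comparisons directly, as in Callaway and Sant'Anna (2021), Sun and Abraham (2021), and stacked regression (see Wing, Freedman and Hollingsworth, 2024). The other fits group and period effects to the untreated observations, then averages the adjusted outcomes of the treated. This is the two-stage estimator of Gardner (2022), which coincides in the present setting with those of Borusyak, Jaravel and Spiess (2024), Liu, Wang and Xu (2024), and Wooldridge (2025). Gardner presents it as carrying the two-by-two logic over to staggered designs, and his two-stage and stacked estimates are very close. Is the second remedy simply the first, with particular weights?

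In this paper, I answer that question for balanced panels with no covariates, some never-treated units, and at least two adoption dates. The main result is a sharp threshold. The overall two-stage estimator is an average of clean comparisons for every rollout with never-treated share $\pi$ and pre-adoption share of time $\tau$ exactly when

$$(1+\sqrt\pi)(1+\sqrt\tau)\ge2. \tag{1}$$

The number of adoption dates plays no role. When (1) holds, the estimator can be rewritten using one distribution of base periods for each group and one distribution of not-yet-treated controls for each period. When (1) fails, some rollout allows a negative estimate although every clean comparison is positive.

I also show how large the discrepancy can be. With $G$ adoption dates, the worst case over designs is $\lfloor G/2\rfloor$ times the width of the range of clean comparisons. For $G\ge4$, this exceeds the worst case for the regression that the two-stage procedure was designed to replace.

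The closest earlier work gives closed forms for the imputation estimator. Arkhangelsky and Samkov (2024) give a sequential representation, and Aguilar-Loyo (2025) decomposes the group×period estimates. Liu (2026, Proposition 1) uses these results to write a group's bias as a term of its own plus adjustments from later adopters. Kennedy-Shaffer (2024) builds estimators from two-by-two comparisons of all types, with weights of either sign. Bhowal (2026) studies what summaries of the group×period estimates measure, and Hull (2026) compares the two remedies with regression empirically.

These results do not settle the question. Clean comparisons are linearly dependent, so the estimator has many representations, and a negative coefficient in one does not rule out a nonnegative one. To my knowledge, the existence of a nonnegative representation has not been studied.

Section 2 sets up the problem and gives an example. Section 3 states the results, Section 4 illustrates them, and Section 5 concludes. Proofs are in Appendix A.

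## 2 Motivation

### 2.1 Clean comparisons

Throughout, the panel is balanced, treatment is binary and absorbing, no unit is treated at the start, and there are no covariates. Following Gardner (2022), I divide units into groups by adoption date, and time into the periods between adoption dates. Periods are $p=0,\dots,G$. Group $g\le G$ is treated from period $g$ on, and group $G+1$ is never treated, so $D_{gp}=1\{g\le p\}$. (If all units eventually adopt, drop the times at which all are treated and let the last adopters be group $G+1$.)

A *design* consists of the shares $n_g>0$ of units in each group and the shares $m_p>0$ of time in each period. Thus $\pi=n_{G+1}$ and $\tau=m_0$. Let $Y_{gp}$ be the mean outcome in cell $(g,p)$.

The first stage minimizes $\sum_{p<g}n_gm_p(Y_{gp}-\lambda_g-\gamma_p)^2$. The second stage returns

$$\hat\beta=\frac1S\sum_{g\le p}n_gm_p\hat\beta_{gp},\qquad \hat\beta_{gp}=Y_{gp}-\hat\lambda_g-\hat\gamma_p,\qquad S=\sum_{g\le p}n_gm_p .$$

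Unit and calendar-time effects give the same $\hat\beta$, since their averages within groups and periods solve the same normal equations.

A *clean comparison* is

$$C(g,p;h,q)=(Y_{gp}-Y_{gq})-(Y_{hp}-Y_{hq}),\qquad q<g\le p<h .$$

Any base period before adoption is allowed, as is any control group still untreated in period $p$. An estimator is a *clean average* if, for all outcomes, it equals a convex combination of clean comparisons whose weights depend only on the design.

Allowing comparisons between individual units and calendar times would not change whether $\hat\beta$ is a clean average. Each $C(g,p;h,q)$ is an average of such comparisons, and the two kinds coincide when outcomes are constant within cells.

**Lemma 1.** *In a given design, $\hat\beta$ fails to be a clean average if and only if there are outcomes for which every clean comparison is positive and $\hat\beta<0$.*

### 2.2 A sign reversal

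Take 50 units observed for three years, with the following outcomes. Treated cells are in bold.

| | Units | Period 0 | Period 1 | Period 2 |
|---|---|---|---|---|
| Group 1 | 40 | 0 | **21** | **1** |
| Group 2 | 9 | 0 | 20 | **21** |
| Never treated | 1 | 0 | 0 | 0 |

There are five clean comparisons. They equal 1 and 21 for cell $(1,1)$, 1 for cell $(1,2)$, and 1 and 21 for cell $(2,2)$. The first stage gives $\hat\lambda=(0,1,-9)$ and $\hat\gamma=(0,18,9)$. The three cell estimates are then $3$, $-8$ and $11$, and

$$\hat\beta=\frac{40\cdot3-40\cdot8+9\cdot11}{89}=-\frac{101}{89}.$$

This does not contradict the unbiasedness of $\hat\beta$ under parallel trends. Being a clean average is an algebraic property, and it matters when the comparisons disagree because of noise or nonparallel trends. In particular, the bias of a clean average is the corresponding average of the biases of its comparisons. If these all have one sign, or are all at most $\delta$ in size, the estimator inherits that property.

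### 2.3 The estimator in closed form

For $k=1,\dots,G+1$, let

$$N_k=\sum_{h\ge k}n_h,\qquad M_k=\sum_{q<k}m_q,\qquad \bar n_k(h)=\frac{n_h1\{h\ge k\}}{N_k},\qquad \bar m_k(q)=\frac{m_q1\{q<k\}}{M_k}.$$

Then $N_1=M_{G+1}=1$, $N_{G+1}=\pi$ and $M_1=\tau$. For a vector $u$ over groups and a vector $v$ over periods, write $\langle u,v\rangle=\sum_{g,p}u_gv_pY_{gp}$. Let $e_k$ denote a coordinate vector in either position. For $k\le G$, put

$$\alpha_k=\frac{n_k}{N_k},\qquad \Delta_k=\frac1{N_{k+1}}-\frac1{N_k},\qquad d_k=\bar n_k-\bar n_{k+1}=\alpha_k(e_k-\bar n_{k+1}).$$

**Lemma 2.** *For $g\le p$,*

$$\hat\beta_{gp}=\alpha_g^{-1}\langle d_g,e_p-\bar m_g\rangle+\sum_{k=g+1}^p\langle d_k,e_p-\bar m_k\rangle, \tag{2}$$

*or equivalently*

$$\hat\beta_{gp}=\langle e_g-\bar n_{p+1},e_p-\bar m_g\rangle-\sum_{k=g+1}^p\langle d_k,\bar m_k-\bar m_g\rangle . \tag{3}$$

*With $m=(m_0,\dots,m_G)$, the overall estimator satisfies*

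$$S\hat\beta=\sum_{k=1}^G\langle d_k,m-\bar m_k\rangle . \tag{4}$$

Equation (2) is the known closed form cited in the introduction. I include a short proof for completeness.

Equation (3) shows the source of the problem. Its first term is a clean average, and the remaining terms are contrasts among untreated cells. The question is whether these contrasts can be absorbed by changing the controls and base periods used for other treated cells.

## 3 A sharp threshold

**Theorem 1.** *Fix $G\ge2$ and $\pi,\tau\in(0,1)$. The estimator $\hat\beta$ is a clean average in every design with $G$ treated groups, $n_{G+1}=\pi$ and $m_0=\tau$ if and only if*

$$(1+\sqrt\pi)(1+\sqrt\tau)\ge2 .$$

*If this inequality fails, there are such a design and outcomes for which every clean comparison is positive and $\hat\beta<0$. When $\pi$ and $\tau$ are rational, the design can be taken to be that of a finite panel.*

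With equal shares, the threshold is $3-2\sqrt2\approx0.172$.

Borusyak, Jaravel and Spiess (2024) show that $\hat\beta$ is the best linear unbiased estimator under parallel trends, no anticipation, spherical errors and unrestricted treatment effects. Under those assumptions and (1), restricting attention to clean averages therefore costs no precision.

### 3.1 The weights

The sufficiency of (1) comes from an explicit decomposition. Set $U_1=E_1=\theta_1=0$, and for $k=1,\dots,G$ compute

$$
\begin{aligned}
\ell_k&=\max\{N_{k+1},\theta_k\}, & U_{k+1}&=U_k+\alpha_k(1/M_k-U_k)^+,\\
E_{k+1}&=E_k+m_kU_{k+1}/\ell_k,\qquad & \theta_{k+1}&=(M_{k+1}U_{k+1}-1)^+/E_{k+1},
\end{aligned}\tag{5}
$$

where $z^+=\max\{z,0\}$. The denominators are positive because $U_2=n_1/\tau>0$. Define

$$\kappa_k=\theta_k\frac{1-M_k}{M_k},\qquad \Gamma=\sum_{k=1}^G\kappa_k\Delta_k .$$

The base-period weights $\mu_1,\dots,\mu_G$ are given recursively by

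$$N_k\mu_k=\bar m_k-\sum_{g<k}n_g\mu_g-\frac{\theta_k}{M_k}\sum_{g\le p<k}\frac{n_gm_p}{\ell_p}(e_p-\mu_g), \tag{6}$$

and the control weights $\nu_1,\dots,\nu_G$ by

$$\nu_p=\bar n_{p+1}+\frac1{\ell_p}\sum_{k=p+1}^G\kappa_kd_k. \tag{7}$$

**Theorem 2.** *In every design,*

$$\hat\beta=\sum_{q<g\le p<h}\frac{n_gm_p}{S}\,\mu_g(q)\,\nu_p(h)\;C(g,p;h,q). \tag{8}$$

*Moreover:*

*(a) Each $\mu_g$ is a probability distribution on the periods $q<g$.*

*(b) Each $\nu_p$ is supported on the groups $h>p$, sums to one, and satisfies $\nu_p\ge(1-\Gamma)\bar n_{p+1}$ coordinatewise. Hence $\hat\beta$ is a clean average whenever $\Gamma\le1$.*

*(c) The index $\Gamma$ satisfies*

$$\Gamma\le\frac{(1-\sqrt\pi)^2(1-\sqrt\tau)^2}{4\pi\tau}.$$

*(d) If $G=2$, then $\hat\beta$ is a clean average only if $\Gamma\le1$.*

The bound in (c) is at most one exactly when (1) holds.

To see the idea, first weight the not-yet-treated controls by size, which amounts to setting every $\theta_k$ to zero in (6) and (7). The resulting base-period weights reproduce $\hat\beta$, but a late group's weight on period 0 may be negative. This can be repaired by using that group more heavily as a control before it adopts. The number $\theta_k$ is the smallest such adjustment for group $k$, and the divisors $\ell_p$ spread it over time so that no other base-period weight turns negative. The extra control weight is taken from later groups, and $\Gamma\le1$ ensures that they have enough to give.

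Because $\Gamma$ depends only on the design, it can be computed before seeing any outcomes. It can also certify particular designs that violate (1). For $G\ge3$, I claim only that $\Gamma\le1$ is sufficient.

### 3.2 The size of a reversal

Let $\underline C$ and $\overline C$ be the smallest and largest clean comparisons in the data, and let $\rho=\overline C-\underline C$.

**Theorem 3.** *(a) In every design, every convex combination of the $\hat\beta_{gp}$ lies in $[\underline C-\Lambda\rho,\ \overline C+\Lambda\rho]$, where*

$$\Lambda=\min\{\lfloor G/2\rfloor,\ \log(1/\pi),\ \log(1/\tau)\}.$$

*For $\hat\beta$, the same is true with $(\Gamma-1)^+$ in place of $\Lambda$.*

*(b) For each $G\ge2$, there are outcomes with $\underline C=0$ and $\overline C=1$, and a sequence of designs along which $\hat\beta\to-\lfloor G/2\rfloor$.*

For comparison, Goodman-Bacon (2021, Theorem 1) writes the two-way fixed effects coefficient in a balanced staggered panel as a convex combination of two-group estimates. Each of these is an average either of clean comparisons or of contrasts $(Y_{hp}-Y_{hq})-(Y_{gp}-Y_{gq})$ with $g\le q<h\le p$. Such a contrast equals

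$$C(h,p;G+1,q)+C(g,q;G+1,0)-C(g,p;G+1,0).$$

The regression coefficient therefore always lies in $[\underline C-\rho,\ \overline C+\rho]$. By part (b), the two-stage estimator can stray further once $G\ge4$. By part (a), large departures require both $\pi$ and $\tau$ to be small.

### 3.3 Event studies and other estimands

Theorem 1 relies on averaging over cells. No corresponding threshold protects the individual cell estimates.

**Proposition 1.** *In every design, $\hat\beta_{gp}$ is a clean average if and only if $p=g$.*

Measure durations in periods. The two-stage event-study coefficient for the first treated period is then always a clean average. The coefficient for the longest duration, $\hat\beta_{1G}$, never is when $G\ge2$. Theorem 3(a) covers all the post-treatment coefficients, as well as Gardner's fixed-duration averages.

Theorem 1 does apply when the second stage is restricted to periods $p\le L$. By (2), the retained cell estimates are those of the design that ends with period $L$ and pools all groups $h>L$. The restricted estimator is therefore a clean average whenever (1) holds with $N_{L+1}$ and $\tau/M_{L+1}$ in place of $\pi$ and $\tau$. Both shares rise as the window is shortened.

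## 4 Numerical illustration

Condition (1) requires $\tau\ge[(1-\sqrt\pi)/(1+\sqrt\pi)]^2$. Rounded values are:

| Never-treated share $\pi$ | 0.02 | 0.05 | 0.10 | 0.25 | 0.40 | 0.50 |
|---|---|---|---|---|---|---|
| Required pre-adoption share $\tau$ | 0.566 | 0.403 | 0.270 | 0.111 | 0.051 | 0.029 |

Both of Gardner's (2022) simulation designs satisfy (1), with $\tau=0.3$ and $\pi=0.7$ or $0.4$. The example in Section 2.2 does not. It has $\pi=0.02$, $\tau=1/3$ and $\Gamma=27/8$.

For an example of the weights, take $n=(0.5,0.2,0.1,0.2)$ and $m=(0.2,0.3,0.3,0.2)$. Recursion (5) gives $(\theta_1,\theta_2,\theta_3)=(0,1/6,1/4)$ and $\Gamma=47/144$. The weights in (8) are:

| $k$ | $\mu_k$ on periods $0,\dots,k-1$ | $\nu_k$ on groups $k+1,\dots,4$ |
|---|---|---|
| 1 | $1$ | $(192,71,97)/360$ |
| 2 | $(0,1)$ | $(29,43)/72$ |
| 3 | $(0,23,25)/48$ | $1$ |

## 5 Conclusion

Using only untreated observations as controls does not guarantee that an estimator averages clean comparisons. In balanced panels without covariates, the overall two-stage estimator does so for every staggered rollout with shares $\pi$ and $\tau$ exactly when $(1+\sqrt\pi)(1+\sqrt\tau)\ge2$. In that case it is a not-yet-treated difference-in-differences estimator with explicit nonnegative weights, and it inherits any sign or bound shared by the clean comparisons. Below the threshold, the answer depends on the rollout, and $\Gamma\le1$ provides a sufficient check.

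## Appendix A: Proofs

### Sign reversals (Lemma 1)

A clean average is positive whenever all clean comparisons are. Conversely, view $\hat\beta$ and the finitely many clean comparisons as linear functions of $Y$. If $\hat\beta$ is outside their convex hull, strict separation gives outcomes with $\hat\beta<\underline C$. Adding a constant to every treated cell adds that constant to $\hat\beta$ and to every clean comparison. A suitable constant gives $\hat\beta<0<\underline C$. ∎

### The closed form (Lemma 2)

Let $R_{gp}=Y_{gp}-\hat\lambda_g-\hat\gamma_p$ on all cells, and define $\langle u,v\rangle_R$ with $R$ in place of $Y$. If $u$ and $v$ each sum to zero, then $\langle u,v\rangle=\langle u,v\rangle_R$.

The normal equations say that $n_hm_qR_{hq}$ sums to zero over the untreated cells of each group, and over those of each period. In particular, $\langle\bar n_{p+1},e_p\rangle_R=0$.

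The untreated cells of the groups $h\ge k$ consist of the rectangle $\{h\ge k,\ q<k\}$ and all untreated cells of the periods $q\ge k$. Hence $\langle\bar n_k,\bar m_k\rangle_R=0$. Removing group $k$, whose untreated cells are exactly those with $q<k$, gives $\langle\bar n_{k+1},\bar m_k\rangle_R=0$. So $\langle d_k,\bar m_k\rangle_R=0$.

By telescoping,

$$\alpha_g^{-1}d_g+\sum_{k=g+1}^pd_k=e_g-\bar n_{p+1}. \tag{9}$$

The right side of (2) therefore equals $\langle e_g-\bar n_{p+1},e_p\rangle_R=R_{gp}=\hat\beta_{gp}$. Equation (3) follows from (2) and (9).

For (4), multiply (2) by $n_gm_p$ and sum over $g\le p$. For $k\le p$, the coefficient on $\langle d_k,e_p-\bar m_k\rangle$ is $m_p(N_k+\sum_{g<k}n_g)=m_p$. Finally, $\sum_{p\ge k}m_p(e_p-\bar m_k)=m-\bar m_k$. ∎

### The decomposition (8)

By induction in (6), $\mu_k$ is supported on $q<k$ and sums to one. By (7), $\nu_p$ is supported on $h>p$ and sums to one. So $S$ times the right side of (8) equals

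$$\sum_{g\le p}n_gm_p\langle e_g-\nu_p,\ e_p-\mu_g\rangle .$$

By (7) and (9),

$$e_g-\nu_p=\alpha_g^{-1}d_g+\sum_{k=g+1}^pd_k-\frac1{\ell_p}\sum_{k=p+1}^G\kappa_kd_k .$$

Collecting terms, the sum is $\sum_k\langle d_k,v_k\rangle$, where

$$
\begin{aligned}
v_k&=\sum_{p\ge k}m_p\Big[N_k(e_p-\mu_k)+\sum_{g<k}n_g(e_p-\mu_g)\Big]-\kappa_k\sum_{g\le p<k}\frac{n_gm_p}{\ell_p}(e_p-\mu_g)\\
&=\sum_{p\ge k}m_pe_p-(1-M_k)\Big[N_k\mu_k+\sum_{g<k}n_g\mu_g+\frac{\theta_k}{M_k}\sum_{g\le p<k}\frac{n_gm_p}{\ell_p}(e_p-\mu_g)\Big].
\end{aligned}
$$

The last bracket is $\bar m_k$ by (6). Thus $v_k=m-\bar m_k$, and (4) gives (8). ∎

### The base-period weights (Theorem 2(a))

Only nonnegativity remains to be shown. For $0\le q<k\le G$, define

$$U_k(q)=\sum_{g<k}\frac{n_g\mu_g(q)}{m_q},\qquad E_k(q)=\sum_{q<p<k}\frac{m_pU_{p+1}(q)}{\ell_p}-\frac{1-N_{q+1}}{\ell_q},$$

where the last fraction is zero when $q=0$. Note that $U_{q+1}(q)=0$. Coordinate $q$ of (6) reads

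$$I_k(q):=\frac{N_kM_k\,\mu_k(q)}{m_q}=1-M_kU_k(q)+\theta_kE_k(q). \tag{10}$$

The goal is to show $I_k(q)\ge0$. For $q<k<G$, the definitions give

$$U_{k+1}(q)=U_k(q)+\frac{\alpha_kI_k(q)}{M_k},\qquad E_{k+1}(q)=E_k(q)+\frac{m_kU_{k+1}(q)}{\ell_k}. \tag{11}$$

Comparing these with (5), induction shows that

$$U_k(0)=U_k,\qquad E_k(0)=E_k,\qquad I_k(0)=(1-M_kU_k)^+ .$$

This settles $q=0$.

*Step 1: the path of $\theta_k$.* For $q<k<G$, equations (10) and (11) and $M_{k+1}=M_k+m_k$ give

$$1-M_{k+1}U_{k+1}(q)+\ell_kE_{k+1}(q)=(1-\alpha_k)I_k(q)+(\ell_k-\theta_k)E_k(q). \tag{12}$$

At $q=0$ the right side is nonnegative, so

$$\theta_{k+1}\le\ell_k . \tag{13}$$

Suppose that $\theta_k>N_{k+1}$. Then $\ell_k=\theta_k$, and $I_k(0)=0$ because $\theta_k>0$. The right side of (12) vanishes at $q=0$, so $\theta_{k+1}=\theta_k>N_{k+2}$.

Let $K$ be the first $k\le G$ with $\theta_k>N_{k+1}$, or $K=G$ if there is none. It follows that:

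- $\ell_k=N_{k+1}$ for $k<K$;
- $\theta_k\le N_k$ for $k\le K$;
- $\theta_{k+1}=\theta_k=\ell_k$ for $K\le k<G$.

*Step 2: an inequality for period 0.* I claim that, for $k\le K$,

$$N_kE_k+1-N_k\le M_kU_k, \tag{14}$$

with equality if $\theta_i=0$ for all $i<k$.

Both sides are zero at $k=1$. If (14) holds at $k<K$, then (5) and $(1-\alpha_k)N_k=N_{k+1}$ give

$$M_kU_{k+1}\ge(1-\alpha_k)M_kU_k+\alpha_k\ge N_{k+1}E_k+1-N_{k+1}.$$

The first inequality is an equality when $\theta_k=0$, and the second is an equality when (14) is. Adding $m_kU_{k+1}$ to both ends and using $\ell_k=N_{k+1}$ proves the claim at $k+1$.

*Step 3: groups $k\le K$.* Fix $1\le q<K$. Write $\tilde U_k=U_k-U_k(q)$ and $\tilde E_k=E_k-E_k(q)$, so that

$$I_k(q)=I_k(0)+M_k\tilde U_k-\theta_k\tilde E_k . \tag{15}$$

I claim that, for $q<k\le K$,

$$0\le N_k\tilde E_k\le M_k\tilde U_k . \tag{16}$$

At $k=q+1$, we have $\tilde U_k=U_k$ and $N_k\tilde E_k=N_kE_k+1-N_k$, so (16) follows from (14). If (16) holds at $k<K$, then (11) and (15) give

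$$M_k\tilde U_{k+1}=(1-\alpha_k)M_k\tilde U_k+\alpha_k\theta_k\tilde E_k\ge N_{k+1}\tilde E_k\ge0 .$$

Hence $N_{k+1}\tilde E_{k+1}=N_{k+1}\tilde E_k+m_k\tilde U_{k+1}$ lies between zero and $M_{k+1}\tilde U_{k+1}$. This proves (16).

Since $\theta_k\le N_k$, (15) and (16) give $I_k(q)\ge I_k(0)\ge0$ for all $q<k\le K$.

*Step 4: groups after $K$.* For $K\le k<G$, we have $\theta_{k+1}=\theta_k=\ell_k$. Equation (12) then becomes

$$I_{k+1}(q)=(1-\alpha_k)I_k(q)\qquad(q<k).$$

For the remaining coordinate, (10) gives $I_{k+1}(k)=1-\theta_{k+1}(1-N_{k+1})/\ell_k=N_{k+1}>0$. Induction from Step 3 completes the proof. ∎

### The control weights (Theorem 2(b) and (c))

The ratio $d_k(h)/n_h$ equals $0$ for $h<k$, $1/N_k$ for $h=k$, and $-\Delta_k$ for $h>k$. Since $\kappa_k\ge0$ and $\ell_p\ge N_{p+1}$, for $h>p$ we have

$$\frac{\nu_p(h)}{n_h}\ge\frac1{N_{p+1}}-\frac1{\ell_p}\sum_{k=p+1}^G\kappa_k\Delta_k\ge\frac{1-\Gamma}{N_{p+1}} .$$

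This proves (b).

For (c), there is nothing to prove if $\theta_1=\dots=\theta_G=0$. Otherwise let $j$ be the first index with $\theta_j>0$, so that $2\le j\le K$. Put $x=N_j\in(\pi,1)$ and $B=U_j$. By (a),

$$B=\frac1\tau\sum_{g<j}n_g\mu_g(0)\le\frac{1-x}{\tau}.$$

Because $M_jB>1$, recursion (5) gives $U_k=B$ for all $k\ge j$. Because $\theta_j\le x$, induction with (13) gives $\ell_k\le x$ for $j\le k\le G$. The equality case of (14) gives $xE_j=M_jB-1+x$. Therefore

$$xE_k\ge M_kB-1+x\qquad(j\le k\le G).$$

Fix such a $k$ and put $y=M_k\in(\tau,1)$. The function $t\mapsto t/(t+x)$ is increasing for $t>0$, so

$$\theta_k\le x\,\frac{yB-1}{yB-1+x}\le x(1-\psi),\qquad\text{where }\psi=\frac{x\tau}{(1-x)(y-\tau)} .$$

Since $1-\psi\le1/(4\psi)$, it follows that $\theta_k\le(1-x)(y-\tau)/(4\tau)$. Hence

$$\kappa_k\Big(\frac1\pi-\frac1x\Big)\le\frac1{4\pi\tau}\cdot\frac{(1-x)(x-\pi)}{x}\cdot\frac{(1-y)(y-\tau)}{y}\le\frac{(1-\sqrt\pi)^2(1-\sqrt\tau)^2}{4\pi\tau}.$$

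The last step uses $(1-x)(x-\pi)/x=1+\pi-x-\pi/x\le(1-\sqrt\pi)^2$, and the same inequality for $y$ and $\tau$. Finally, $\kappa_k=0$ for $k<j$ and $\sum_{k=j}^G\Delta_k=1/\pi-1/x$, which proves (c). ∎

### The threshold (Theorems 1 and 2(d))

Inequality (1) is equivalent to $(1-\sqrt\pi)(1-\sqrt\tau)\le2\sqrt{\pi\tau}$. Its sufficiency thus follows from Theorem 2(a)–(c).

For necessity, set $Y_{G+1,0}=1$, $Y_{1G}=-1$, and all other outcomes to zero. Then

$$C(g,p;h,q)=1\{(h,q)=(G+1,0)\}-1\{(g,p)=(1,G)\}.$$

This is nonnegative, because the only clean comparison for cell $(1,G)$ has $(h,q)=(G+1,0)$. By (4),

$$S\hat\beta=\pi\tau\sum_{k=1}^G\Delta_k\Big(\frac1{M_k}-1\Big)-n_1m_G . \tag{17}$$

Choose $N_2=\sqrt\pi$ and $M_G=\sqrt\tau$. If $G>2$, let $M_2,\dots,M_{G-1}$ approach $\sqrt\tau$ from below. Then (17) equals, or converges to,

$$
\begin{aligned}
&\pi\tau\Big[\Big(\frac1{\sqrt\pi}-1\Big)\Big(\frac1\tau-1\Big)+\Big(\frac1\pi-\frac1{\sqrt\pi}\Big)\Big(\frac1{\sqrt\tau}-1\Big)\Big]-(1-\sqrt\pi)(1-\sqrt\tau)\\
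&\qquad=(1-\sqrt\pi)(1-\sqrt\tau)\big[(1+\sqrt\pi)(1+\sqrt\tau)-2\big].
\end{aligned}
$$

This is negative when (1) fails, so some design has $\hat\beta<0\le\underline C$. By continuity, its shares can be taken rational if $\pi$ and $\tau$ are. Adding a small positive constant to the treated cells makes every clean comparison positive and leaves $\hat\beta$ negative. This proves Theorem 1.

For Theorem 2(d), let $G=2$. Recursion (5) and equation (17) reduce to

$$\Gamma=\frac{n_2m_2(n_1M_2-\tau)^+}{\pi n_1m_1M_2},\qquad S\hat\beta=\frac{\pi n_1m_1}{N_2}-\frac{n_2m_2(n_1M_2-\tau)}{N_2M_2}.$$

If $\Gamma>1$, then $S\hat\beta=(1-\Gamma)\pi n_1m_1/N_2<0$, although every clean comparison is nonnegative. ∎

### The size of a reversal (Theorem 3)

*Upper bounds.* Fix a treated cell $(g,p)$. The first term of (3) lies in $[\underline C,\overline C]$, so it suffices to bound $\big|\sum_{k=g+1}^pX_k\big|$, where $X_k=\langle d_k,\bar m_k-\bar m_g\rangle$.

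For distributions $\nu$ on $h>k$ and $\mu$ on $q<k$, the quantity $C_k(\nu,\mu)=\langle e_k-\nu,e_k-\mu\rangle$ lies in $[\underline C,\overline C]$. We have

$$X_k=\alpha_k\big[C_k(\bar n_{k+1},\bar m_g)-C_k(\bar n_{k+1},\bar m_k)\big],$$

so $|X_k|\le\alpha_k\rho$. Since $\alpha_k\le\log(N_k/N_{k+1})$, the sum is at most $\rho\log(1/\pi)$ in absolute value.

Now relabel period $q$ as group $G+1-q$, and group $h$ as period $G+1-h$. This preserves the treated cells, the first-stage fit and the set of clean comparisons, and it exchanges $\pi$ with $\tau$. The bound $\log(1/\tau)$ follows.

For the bound $\lfloor G/2\rfloor$, take $g<k<p$ and let $r=M_k/M_{k+1}$. Using $\bar m_{k+1}=r\bar m_k+(1-r)e_k$ and $d_{k+1}=\bar n_{k+1}-\bar n_{k+2}$,

$$\alpha_k^{-1}X_k+X_{k+1}=C_k(\bar n_{k+2},\bar m_g)-rC_k(\bar n_{k+2},\bar m_k)-(1-r)C_k(\bar n_{k+1},\bar m_k).$$

This is at most $\rho$ in absolute value, and so is $X_{k+1}$. The same bound therefore holds for their convex combination

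$$X_k+X_{k+1}=\alpha_k(\alpha_k^{-1}X_k+X_{k+1})+(1-\alpha_k)X_{k+1}.$$

Pairing consecutive terms gives $\big|\sum_kX_k\big|\le\lceil(p-g)/2\rceil\rho\le\lfloor G/2\rfloor\rho$. All three bounds pass to convex combinations of cells.

Finally, if $\Gamma>1$, Theorem 2(b) gives $\nu_p=\Gamma\nu_p'-(\Gamma-1)\bar n_{p+1}$ for a distribution $\nu_p'$ on $h>p$. By (8), $\hat\beta=\Gamma A-(\Gamma-1)A'$ for two clean averages $A$ and $A'$. If $\Gamma\le1$, then $\hat\beta$ is itself a clean average. This gives the bound $(\Gamma-1)^+$.

*Sharpness.* Let $s_g=1\{g\text{ is even}\}$ and $t_p=1\{p\text{ is odd}\}$, and set

$$Y_{gp}=s_gt_p+D_{gp}z_{gp},\qquad z_{gp}=-\min_{q<g,\ h>p}(s_g-s_h)(t_p-t_q).$$

Then $C(g,p;h,q)=(s_g-s_h)(t_p-t_q)+z_{gp}$. For a fixed treated cell, the product can only equal $0$ or $(2s_g-1)(2t_p-1)$. Every clean comparison is therefore $0$ or $1$. Both values occur for cell $(1,1)$, and the only comparison for cell $(1,G)$ equals zero.

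Take $n_g\propto\epsilon^g$ and $m_p\propto\epsilon^{-p}$, and let $\epsilon\to0$. Then $d_k\to e_k-e_{k+1}$ and $\bar m_k\to e_{k-1}$, so (3) gives

$$\hat\beta_{1G}\to-\sum_{k=2}^G(s_k-s_{k+1})(t_{k-1}-t_0)=-\lfloor G/2\rfloor .$$

The weight $n_1m_G/S$ tends to one, and the other cell estimates are bounded by part (a). Hence $\hat\beta$ has the same limit. ∎

### Cell estimates (Proposition 1)

If $p=g$, the sum in (3) is empty and $\hat\beta_{gg}$ is a clean average.

Suppose that $p>g$. In any clean average, the coefficient on a treated cell is the total weight on that cell's comparisons. A clean average equal to $\hat\beta_{gp}$ could therefore use only the comparisons $C(g,p;h,q)$, none of which involves group $p$. But by (3), the coefficient of $\hat\beta_{gp}$ on $Y_{p,p-1}$ is $-\alpha_pm_{p-1}/M_p\ne0$. ∎
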